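\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rque}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A short proof of the stability of\\ Klartag's improved Lichnerowicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Fathi found the equality cases in Klartag's spectral gap bound for uniformly log-concave measures, and proved a stability estimate when the Fisher information is finite. We give short proofs of both results, the second in scale-invariant form and with an explicit constant. A further argument removes the Fisher information, so that the estimate holds for every uniformly log-concave measure.
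\end{abstract}

\section{Introduction and main results}

Let $\mu$ be a probability measure on $\R^d$. Its Poincar\'e constant $C_P$ is the best constant in the inequality
$$\Var_\mu(g)\le C_P\int|\nabla g|^2d\mu$$
over locally Lipschitz functions $g$. Given $t>0$, we call $\mu$ $t$-log-concave if its density is $e^{-V}$ with $V-t|x|^2/2$ convex. Such measures satisfy the Lichnerowicz bound $C_P\le 1/t$ (see \cite{BGL14}), which was refined in \cite{Kla23} as follows.

\begin{thm}[Klartag]\label{thm_kla}
If $\mu$ is $t$-log-concave and has covariance matrix $A$, then
\begin{equation}\label{eq_kla}
C_P\le\sqrt{\frac{\|A\|_{op}}{t}}.
\end{equation}
\end{thm}

This was a step towards the Kannan--Lov\'asz--Simonovits conjecture, a proof of which has since been presented in \cite{BKL26}. We shall not use that result.

Equality in the bound $C_P\le1/t$ forces a Gaussian factor \cite{CZ17}, and quantitative versions of this fact were obtained in \cite{DPF17,CF20}. Courtade and Fathi \cite{CF24} proved the corresponding two statements for \eqref{eq_kla}, and our purpose is to simplify their proofs.

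Throughout, we translate and rotate $\mu$ so that it is centered and $\Var_\mu(x_d)=\|A\|_{op}$. We write $\bar\mu$ for the law of $(x_1,\dots,x_{d-1})$, and $\gamma_{1/t}$ for the centered Gaussian law on $\R$ of variance $1/t$.

\begin{thm}[Rigidity, \cite{CF24}]\label{thm_rigid}
If a $t$-log-concave measure $\mu$ achieves equality in \eqref{eq_kla}, then $\|A\|_{op}=1/t$ and $\mu=\bar\mu\otimes\gamma_{1/t}$.
\end{thm}

We measure the failure to split by
$$\omega:=1\wedge\frac{W_1(\mu,\bar\mu\otimes\gamma_{1/t})^4}{\|A\|_{op}^2},$$
where $W_1$ is the $L^1$ Wasserstein distance.

\begin{thm}[Stability, \cite{CF24}]\label{thm_stab}
Let $\mu$ be $t$-log-concave with finite Fisher information, and let $\beta^2:=\sup_{|v|=1}\int\langle\nabla V,v\rangle^2d\mu$. Then
$$C_P\le\left(1+\frac{\omega}{100\,\big(1+\beta\|A\|_{op}^{1/2}\big)^2}\right)^{-1}\sqrt{\frac{\|A\|_{op}}{t}}.$$
\end{thm}

The proof in \cite{CF24} compares a first eigenfunction with a linear function through a chain of triangle inequalities, passes to their gradients, and treats small and large deficits separately. It then invokes \cite[Theorem 1.2]{CF20}, which rests on Caffarelli's contraction theorem. We start from the same computation of Klartag, but replace these estimates by the single identity \eqref{eq_key}. We also deduce the splitting from the variance of $x_d$ rather than from $C_P$. The almost extremal function is then linear from the outset, and a few lines replace the splitting theorems quoted in \cite{CF24}.

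\begin{rque}\label{rq_scale}
Theorem 1.3 of \cite{CF24} is stated with an unspecified absolute constant, and with $1+\beta$ in place of $1+\beta\|A\|_{op}^{1/2}$. It is proved there for $\|A\|_{op}=1$, and then rescaled as if $\beta$ were invariant under dilations. In fact the dilation $x\mapsto rx$ divides $\beta$ by $r$, so that argument yields the form given above. This implies the printed form when $\|A\|_{op}\le1$. At arbitrary scales the printed form is stronger: letting $r\to\infty$ makes $\beta$ disappear from it.
\end{rque}

The stronger statement is nevertheless true. The next theorem, which to our knowledge is new, implies \cite[Theorem 1.3]{CF24} exactly as printed.

\begin{thm}[Stability without Fisher information]\label{thm_free}
There is an absolute constant $c>0$ such that every $t$-log-concave measure, in any dimension, satisfies
$$C_P\le\frac1{1+c\,\omega}\sqrt{\frac{\|A\|_{op}}{t}}.$$
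\end{thm}

The three theorems are proved in order below. The first two do not depend on Section \ref{sec_free}.

\section{Proofs}

All our statements are invariant under dilations, so we assume $\|A\|_{op}=1$ and set $\lambda:=1/C_P$. Testing the Poincar\'e inequality on $x_d$ gives $\lambda\le1$. We write $\E$ for integration against $\mu$. For vectors and tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (Hilbert--Schmidt) norm and scalar product, and $\|g\|^2:=\E|g|^2$.

Let $H^1$ be the completion of $C_c^\infty(\R^d)$ for the norm $\|g\|+\|\nabla g\|$, and let $\cL$ be the self-adjoint operator on $L^2(\mu)$ defined by
$$\E[h\,\cL\varphi]=-\E\langle\nabla\varphi,\nabla h\rangle,\qquad h\in H^1.$$
We use two standard facts about $t$-log-concave measures. First, there is a centered function $f$ with $\|f\|=1$ and $-\cL f=\lambda f$. Second, every $\varphi$ in the domain of $\cL$ has its partial derivatives in $H^1$ and satisfies Bochner's inequality
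\begin{equation}\label{eq_bochner}
\|\cL\varphi\|^2\ge\|\nabla^2\varphi\|^2+t\|\nabla\varphi\|^2.
\end{equation}
See \cite[Section 2]{BKL26} for regular potentials, and \cite[Proposition 6.7]{GMS15} and \cite[Section 3.3]{Gig18} in general.

We recall Klartag's computation. Let $\theta:=\E[fx]$. Testing the eigenvalue equation on linear functions gives $\E\nabla f=\lambda\theta$. By \eqref{eq_bochner} and the Poincar\'e inequality for $\nabla f$,
$$\lambda^2\ge\lambda(\lambda-\lambda^2|\theta|^2)+t\lambda,$$
that is, $|\theta|^2\ge t/\lambda^2$. Expanding the square and using $\|A\|_{op}=1$, we get
\begin{equation}\label{eq_lin}
\|f-\langle\theta,x\rangle\|^2\le1-|\theta|^2\le1-\frac t{\lambda^2}=:\delta^2,\qquad 0\le\delta<1.
\end{equation}
In particular $t\le\lambda^2\le\lambda$, which contains Theorem \ref{thm_kla}. We also note that
\begin{equation}\label{eq_t}
1-t=(1-\lambda^2)+\lambda^2\delta^2\le2(1-\lambda)+\delta.
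\end{equation}

\subsection{Proof of Theorem \ref{thm_rigid}}

We first show that $1-t$ controls the distance to a product. Up to the constant, this is the case $k=1$ of \cite[Theorem 1.5]{CF20}. We follow the idea used there, with the Maurey--Pisier rotation in place of Stein's equation.

\begin{prop}\label{prop_split}
If $\mu$ is $t$-log-concave with $\|A\|_{op}=1$, then
$$W_1(\mu,\bar\mu\otimes\gamma_{1/t})^2\le\frac{\pi(1-t)}{2t}\qquad\text{and}\qquad\omega\le\pi^2(1-t)^2.$$
\end{prop}

\begin{proof}
Since $t\le\lambda$, the bilinear form $\E\langle\nabla g,\nabla\psi\rangle-t\Cov_\mu(g,\psi)$ is positive semidefinite. The Cauchy--Schwarz inequality for this form, with $g=x_d$, gives
\begin{equation}\label{eq_stein}
\big|\E[\partial_d\psi-tx_d\psi]\big|\le\sqrt{1-t}\,\|\nabla\psi\|.
\end{equation}
Under $\mu(dx)\gamma_{1/t}(dz)$, the point $x^\alpha:=(x_1,\dots,x_{d-1},x_d\cos\alpha+z\sin\alpha)$ has law $\mu$ for $\alpha=0$ and law $\bar\mu\otimes\gamma_{1/t}$ for $\alpha=\pi/2$. If $h$ is smooth and $1$-Lipschitz, then $\psi_\alpha(x):=\int zh(x^\alpha)\,d\gamma_{1/t}(z)$ is $\sqrt{2/(\pi t)}$-Lipschitz. Gaussian integration by parts in $z$ gives
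\begin{align*}
\frac d{d\alpha}\E\int h(x^\alpha)\,d\gamma_{1/t}
&=\E\int(z\cos\alpha-x_d\sin\alpha)\,\partial_dh(x^\alpha)\,d\gamma_{1/t}\\
&=\E[\partial_d\psi_\alpha-tx_d\psi_\alpha].
\end{align*}
We apply \eqref{eq_stein}, integrate over $[0,\pi/2]$ and take the supremum over $h$ to obtain the first bound. The second follows from it if $t\ge1/2$, and from $\omega\le1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rigid}]
Equality in \eqref{eq_kla} means $\delta=0$. By \eqref{eq_lin}, $f=\langle\theta,x\rangle$ with $|\theta|=1$. Hence $\lambda=\|\nabla f\|^2=1$ and $t=1$, and Proposition \ref{prop_split} gives $\mu=\bar\mu\otimes\gamma_{1/t}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_stab}}

In view of \eqref{eq_t} and Proposition \ref{prop_split}, we only have to bound $1-\lambda$. As in \cite{CF24}, $\beta$ enters through an integration by parts.

\begin{proof}
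Finite Fisher information means that $e^{-V}$ has weak gradient $-e^{-V}\nabla V$ on $\R^d$, with $\nabla V\in L^2(\mu)$. Thus $\E\nabla h=\E[h\nabla V]$ for all $h\in H^1$. Taking $h=\langle\theta,x\rangle-f$, we find
\begin{equation}\label{eq_key}
(1-\lambda)\,\theta=\E\big[(\langle\theta,x\rangle-f)\,\nabla V\big].
\end{equation}
By \eqref{eq_lin}, the right-hand side has norm at most $\beta\delta$, and $|\theta|^2\ge1-\delta^2$. Therefore $1-\lambda\le\beta\epsilon$, where $\epsilon:=\delta/\sqrt{1-\delta^2}$. Now \eqref{eq_t} gives $1-t\le2(1+\beta)\epsilon$, so that $\omega\le40(1+\beta)^2\epsilon^2$. Since $\sqrt{1+y}\ge1+2y/5$ on $[0,1]$,
\[
\frac\lambda{\sqrt t}=\sqrt{1+\epsilon^2}\ge\sqrt{1+\frac{\omega}{40(1+\beta)^2}}\ge1+\frac\omega{100(1+\beta)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_free}}\label{sec_free}

Set $a:=1-\lambda$ and $s:=\sqrt\lambda$. Constants in $O(\cdot)$ are absolute, and $u\approx v$ means $\|u-v\|=O(\delta)$. Our goal is to show that $a=O(\delta)$. The idea is that the centered derivatives of $f$ are almost eigenfunctions, and so are almost linear. This makes $\nabla f$ close both to an affine map and to a quadratic map. The difference of the two will provide a test function that takes the place of $\nabla V$.

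Gradients add a last index, and repeated indices are summed. For tensors $T$ and $S$, the product $TS$ contracts the last index of $T$ with the first index of $S$, and $T(x,x):=(Tx)x$. From $\|A\|_{op}=1$ and the Poincar\'e inequality,
\begin{equation}\label{eq_poly}
\|Tx\|\le|T|,\qquad s\,\|T(x,x)-\E T(x,x)\|\le2|T|.
\end{equation}
By duality, every centered tensor-valued function $g$ satisfies
\begin{equation}\label{eq_dual}
|\E[g\otimes x]|\le\|g\|,\qquad\frac s2\,|\E[g\otimes x\otimes x]|\le\|g\|.
\end{equation}
In particular, the symmetric tensor
$$M:=\frac s2\,\E[x\otimes x\otimes x]$$
has norm at most $1$ as a map from vectors to matrices, and hence also as a map from matrices to vectors.

The iteration in the next proof and its approximate symmetry are due, up to normalization, to Song and Zhang; see the account in \cite[Section 3]{BKL26}. A version of Klartag's computation for almost eigenfunctions also appears in \cite[Proposition 5]{Put26}.

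\begin{lem}\label{lem_tensors}
There exist a centered $\R^d$-valued function $\varphi$ in the domain of $\cL$, a symmetric matrix $B$, a symmetric $3$-tensor $C$, and a $4$-tensor $D$ symmetric in its last three indices, such that
\begin{gather*}
\varphi\approx-\lambda^{-1}\cL\varphi\approx Bx,\qquad s^{-1}\nabla\varphi\approx sB+Cx,\\
BM\approx C\approx CA,\qquad CM\approx D,\\
|B|\le1,\qquad|C|^2=a^2+O(\delta^2),\qquad|D|^2=a^3+O(\delta^2).
\end{gather*}
\end{lem}

\begin{proof}
Start from $g_0:=f$. For $0\le k\le3$, let $\varphi_k$ be the centered solution of $-\cL\varphi_k=\lambda g_k$, and let $\Theta_k:=\E[g_k\otimes x]$. Then $\E\nabla\varphi_k=\lambda\Theta_k$, and we define a centered function $g_{k+1}$, with $k+1$ indices and entries in $H^1$, by
\begin{equation}\label{eq_iter}
\nabla\varphi_k=\lambda\Theta_k+sg_{k+1},\qquad\text{so that}\qquad\|\nabla\varphi_k\|^2=\lambda^2|\Theta_k|^2+\lambda\|g_{k+1}\|^2.
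\end{equation}
Testing the equation on $\varphi_k$ and using the Poincar\'e inequality gives $\|\nabla\varphi_k\|^2\le\lambda\|g_k\|^2$, whence $\|g_{k+1}\|\le\|g_k\|\le1$. Testing it on $g_k$ gives
\begin{equation}\label{eq_q}
q_k:=\|\nabla g_k\|^2-\lambda\|g_k\|^2=\|\nabla g_k-\nabla\varphi_k\|^2+\big(\lambda\|g_k\|^2-\|\nabla\varphi_k\|^2\big),
\end{equation}
a sum of two nonnegative terms. By \eqref{eq_iter}, Bochner's inequality for $\varphi_k$ reads
$$\lambda^2\|g_k\|^2\ge\lambda q_{k+1}-\lambda^3|\Theta_k|^2+(\lambda+t)\|\nabla\varphi_k\|^2.$$
Inserting $\|\nabla\varphi_k\|^2\ge\lambda\|g_k\|^2-q_k$ and $t=\lambda^2(1-\delta^2)\le\lambda$, we obtain
$$q_{k+1}+\lambda^2\big(\|g_k\|^2-|\Theta_k|^2\big)\le\lambda^2\delta^2+2q_k.$$
Both terms on the left are nonnegative, and $q_0=0$. Hence $q_k=O(\lambda^2\delta^2)$ and
$$\|g_k-\Theta_kx\|^2\le\|g_k\|^2-|\Theta_k|^2=O(\delta^2).$$
With \eqref{eq_q} and the Poincar\'e inequality, this gives $\varphi_k\approx g_k\approx\Theta_kx$, and then $\Theta_k\approx\Theta_kA$ by \eqref{eq_dual}. Moreover, \eqref{eq_iter} and \eqref{eq_q} give $\|g_{k+1}\|^2=a\|g_k\|^2+O(\delta^2)$, so $|\Theta_k|^2=a^k+O(\delta^2)$.

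Let $\sigma_k$ exchange the indices in positions $k$ and $k+1$. For $k\ge1$ it fixes $\nabla g_k=s^{-1}\nabla^2\varphi_{k-1}$, so it moves $\nabla\varphi_k$ by $O(\lambda\delta)$. Separating the mean from the centered part in \eqref{eq_iter}, we get $\sigma_k\Theta_k\approx\Theta_k$ and $\sigma_kg_{k+1}\approx g_{k+1}$. For $k=1,2$, the latter implies $\sigma_k\Theta_{k+1}\approx\Theta_{k+1}$. For the same $k$, testing the equation for $\varphi_k$ on the functions $x_ix_j$ and using \eqref{eq_dual} gives
$$\Theta_{k+1}\approx\tfrac12(\Theta_{k+1}+\sigma_{k+1}\Theta_{k+1})=\tfrac s2\,\E[g_k\otimes x\otimes x]\approx\Theta_kM.$$

Finally, let $\varphi:=\varphi_1$, let $B$ and $C$ be the symmetrizations of $\Theta_1$ and $\Theta_2$, and let $D$ be the symmetrization of $\Theta_3$ in its last three indices. Adjacent transpositions generate the permutations involved, so $B\approx\Theta_1$, $C\approx\Theta_2$ and $D\approx\Theta_3$. Symmetrization is an orthogonal projection, so it lowers the squared norms by $O(\delta^2)$. All the claims follow.
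\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_free}]
To prove $a=O(\delta)$ we may assume $\delta<a$. Then $C$, $D$, $BM$ and $CM$ all have norm $O(a)$. Put
$$G:=sB+Cx,\qquad w:=\tfrac s2\big(C(x,x)-\E C(x,x)\big)-aBx.$$
The centered function $w+Bx-\varphi$ has gradient $sG-\nabla\varphi$, of norm $O(s\delta)$. By the Poincar\'e inequality, $w\approx\varphi-Bx\approx0$.

Our test function is the cubic map $p_i:=M_{ijk}x_jw_k$. Its gradient is $\nabla p=Mw+R$, where
$$R_{il}:=M_{ijk}x_j\,(sC_{klm}x_m-aB_{kl}).$$
The mean of $R$ is $sM_{ijk}(CA)_{klj}$, which has norm at most $|C|$. By \eqref{eq_poly}, $\|R-\E R\|\le2|CM|+a|BM|$. Therefore $\|\nabla p\|=O(a)$, and so $s\|p-\E p\|=O(a)$. Dividing the identity $\E\langle\nabla\varphi,\nabla p\rangle=-\E\langle\cL\varphi,p-\E p\rangle$ by $s$ and applying Lemma \ref{lem_tensors}, we get
$$\E\langle G,R\rangle=s\,\E\langle Bx,p\rangle-\E\langle G,Mw\rangle+O(a\delta).$$
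Recall that $w$ is centered. The first term on the right is $s\,\E[(BM)_{ljk}x_lx_jw_k]$, which by \eqref{eq_poly} is at most $2|BM|\,\|w\|$ in absolute value. Likewise, $|\E\langle G,Mw\rangle|=|\E\langle Cx,Mw\rangle|\le|C|\,\|w\|$. Hence
\begin{equation}\label{eq_small}
\E\langle G,R\rangle=O(a\delta).
\end{equation}

On the other hand, $\langle G,R\rangle$ is a polynomial of degree three, so its mean can be computed from $A$ and $M$:
\begin{align*}
\E\langle G,R\rangle
&=\lambda B_{il}M_{ijk}C_{klm}A_{jm}-aC_{iln}M_{ijk}B_{kl}A_{nj}+2C_{iln}M_{ijk}C_{klm}M_{njm}\\
&=(\lambda-a)\langle BM,CA\rangle+2(CM)_{limj}(CM)_{lmij}\\
&=(\lambda-a)|C|^2+2|D|^2+O(a\delta)\\
&=(\lambda+a)a^2+O(a\delta).
\end{align*}
Since $\lambda+a=1$, comparison with \eqref{eq_small} gives $a=O(\delta)$.

By \eqref{eq_t} and Proposition \ref{prop_split}, it follows that $\omega=O(\delta^2)$. We conclude that
\[
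\frac{\lambda}{\sqrt t}=\frac1{\sqrt{1-\delta^2}}\ge1+\frac{\delta^2}2\ge1+c\,\omega.\qedhere
\]
\end{proof}

\end{document}
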